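# Goodness of fit against multimodal alternatives: minimax rates and applications

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* empirical identity process, Hellinger distance, minimax testing, normal mixtures, spacings

*MSC 2020:* Primary 62G10; secondary 62C20, 62G30

**Abstract:** When the alternative is known and lies at Hellinger distance $h$ from the null hypothesis, the Neyman–Pearson test detects it once $nh^2$ exceeds a constant. We determine how large $nh^2$ must be when it is only known that the likelihood ratio has at most $k$ modes. For $n$ independent observations on the line and fixed error probabilities, the answer is of order $k\log(en/k^2)$ if $k\le\sqrt n$, and of order $(nk)^{1/3}$ if $\sqrt n\le k\le n^2$. No smoothness or boundedness is assumed. For $k\ge 2$, the same rates govern testing normality against mixtures of $k$ normal laws with unrestricted means and variances. A single test attains the rate for all $k\le\sqrt n$. We also find the rate of the test of Bibbona, Pistone and Gasparini, based on the empirical identity process, for $k\le n^{5/4}$. In that range it is rate optimal only when $k$ is of order $\sqrt n$. For $k\le\sqrt n$ its worst-case rate improves on that of the Kolmogorov–Smirnov test by a factor of order at least $k$.

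## 1. INTRODUCTION

The best possible power of a goodness-of-fit test against smooth alternatives is well understood (e.g., Ingster and Suslina (2003), Fromont and Laurent (2006), Balakrishnan and Wasserman (2019)). That theory does not cover mixtures and multimodal densities, whose components may be arbitrarily narrow. Bibbona, Pistone and Gasparini (2018) built a test from the integral of the *empirical identity process* (EIP), and found by simulation that it beats the Kolmogorov–Smirnov and Anderson–Darling tests on several mixtures. One would like to know how large this advantage can be, and how well any test can do against multimodal alternatives.

We answer both questions in the minimax sense, up to constant factors. The benchmark is the Neyman–Pearson test, which knows the alternative. It needs a sample of order $h^{-2}$, where $h$ is the Hellinger distance (Le Cam (1973)). The value of $nh^2$ required by another test is therefore the price of not knowing the alternative. We show that for likelihood ratios with at most $k\le n^2$ modes the smallest possible price is of order
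$$\psi(n,k)=k\log\left(1+(n/k^2)^{1/3}\right).\tag{1}$$
We construct a test which attains this rate, and we compare the EIP test and the classical tests with it.

The closest earlier results are of three kinds. Diakonikolas, Kane and Nikishkin (2015) solved the corresponding problem in total variation. Their test gives the upper bound $n^{1/2}k^{1/4}$ in place of (1). Scan statistics detect one interval of elevated density at a logarithmic price (Rivera and Walther (2013)). Finally, Compton and Valiant (2025) and Compton and Li (2026) control Hellinger distances by counts in intervals, through the reverse data processing inequality of Pensia, Jog and Loh (2024). Applied to our problem, their argument gives the upper bound $k\log^2n$. To our knowledge, neither the minimax rate nor its transition at $k=\sqrt n$ was known. Below the transition, (1) has the form found by Baraud (2002) for sparse normal means, although here one mode may spread its evidence over $\log n$ different scales.

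## 2. MULTIMODAL ALTERNATIVES, AND THE MINIMAX RATE

Let $X_1,\dots,X_n$ be independent with density $f$ on $[0,1]$. Let $P$ be their law and $F$ their distribution function. The null hypothesis is $f=1$. Any continuous null distribution is reduced to this one by the probability integral transform, and $f$ is then the transformed likelihood ratio. Put
$$h^2(f)=\int_0^1\left(\sqrt f-1\right)^2 .$$

Let $\mathcal M_k$ be the class of densities for which there are points $0=s_0\le s_1\le\dots\le s_{2k}=1$ such that $f$ is monotone on each $(s_{i-1},s_i)$. It contains all densities with at most $k$ modes. Its members may be discontinuous or unbounded, and they may vanish on intervals.

Fix $\alpha,\beta>0$ with $\alpha+\beta<1$. The letters $c,C$ denote positive constants which depend at most on $\alpha,\beta$ and may change from line to line. We write $a\asymp b$ if $cb\le a\le Cb$. The *separation* of a level $\alpha$ test $\varphi$ is
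$$\Lambda_{n,k}(\varphi)=\sup\left\{nh^2(f):\ f\in\mathcal M_k,\ \mathbb E_f\varphi<1-\beta\right\}.$$

**Theorem 1.** *For all $n$ and all $1\le k\le n^2$,*
$$\inf_\varphi\Lambda_{n,k}(\varphi)\asymp\psi(n,k)\asymp\begin{cases}k\log(en/k^2)&\text{if }k\le\sqrt n,\\ (nk)^{1/3}&\text{if }k\ge\sqrt n,\end{cases}$$
*where the infimum is over all tests of level $\alpha$. The lower bound already holds for the members of $\mathcal M_k$ which take only two values.*

Solving $\psi(n,k)\asymp n\varepsilon^2$ for $n$ gives the following consequence.

**Corollary 1.** *Let $k\ge1$ and $0<\varepsilon\le c$. The smallest sample size at which a level $\alpha$ test has power $1-\beta$ against every $f\in\mathcal M_k$ with $h(f)\ge\varepsilon$ is of order*
$$\frac{k}{\varepsilon^2}\log\frac{e}{k\varepsilon^2}\quad\text{if }k\varepsilon^2\le1,\qquad\qquad\frac{\sqrt k}{\varepsilon^3}\quad\text{if }k\varepsilon^2\ge1 .$$

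For histograms on $k$ *known* cells the sample size is of order $\sqrt k/\varepsilon^2$, both in total variation and in Hellinger distance (Daskalakis, Kamath and Wright (2018)). In total variation it stays the same when the cells are unknown (Diakonikolas, Kane and Nikishkin (2015)). Corollary 1 shows that in Hellinger distance even the power of $\varepsilon$ changes.

All theorems are proved in the Appendix.

## 3. THE POWER OF THE INTEGRATED EMPIRICAL IDENTITY PROCESS

### 3.1. The separation of two tests based on spacings

Let $\mathbb F_n$ be the empirical distribution function, and let $R_n^L(t)$ be the largest observation not exceeding $t$, or $0$ if there is none. The integrated EIP and the statistic derived from it are
$$I_n(t)=(n+1)\int_0^t\left[u-R_n^L(u)\right]du,\qquad d_n=2\sqrt{n+1}\sup_{0\le t\le1}|I_n(t)-\mathbb F_n(t)| .$$
If $D_{n,1},\dots,D_{n,n+1}$ are the spacings, then $I_n(1)=\frac{n+1}2\sum_iD_{n,i}^2$ is Greenwood's statistic. Its standardized form is $M_n=\sqrt{n+1}\,(I_n(1)-1)$.

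Under the null hypothesis $M_n$ and $d_n$ have continuous limit laws (Moran (1947); Bibbona, Pistone and Gasparini (2018), Corollary 3). Each test in this section rejects when its statistic exceeds the null quantile of order $1-\alpha$, and we denote the test by its statistic. We write $D_n$ and $A_n$ for the Kolmogorov–Smirnov and Anderson–Darling statistics.

**Theorem 2.** *There is $n_0=n_0(\alpha,\beta)$ such that, for $n\ge n_0$ and $1\le k\le n^{5/4}$,*
$$\Lambda_{n,k}(d_n)\asymp\Lambda_{n,k}(M_n)\asymp\max\left\{\sqrt n,\ k^{2/3}n^{1/6}\right\}.$$
*If moreover $k\le\sqrt n$, then $\Lambda_{n,k}(D_n)\ge ck\sqrt n$ and $\Lambda_{n,k}(A_n)\ge c(nk)^{2/3}$.*

### 3.2. Comparison with the classical tests and with the optimum

The value $nh^2\asymp\sqrt n$ corresponds to the classical $n^{-1/4}$ resolution of symmetric spacings tests along a fixed direction (cf. Sethuraman and Rao (1970)). Theorem 2 shows that this resolution holds uniformly over alternatives with up to $\sqrt n$ modes. Over the same range the lower bounds for $D_n$ and $A_n$ grow polynomially in $k$. This gives a worst-case counterpart to the simulations mentioned in the Introduction.

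Theorems 1 and 2 together show that, for $k\le n^{5/4}$, the EIP test is rate optimal if and only if $k\asymp\sqrt n$. For a fixed number of modes its separation is of order $\sqrt n$, whereas $\log n$ is possible. The rates are collected in Table 1.

## 4. AN OPTIMAL GOODNESS-OF-FIT TEST

### 4.1. A chi-square statistic on a selected partition

Let $n\ge4$, and take two disjoint subsamples of size $\nu=\lfloor n/2\rfloor$. Their counts in an interval $J$ of length $|J|$ are $n'_J$ and $n''_J$.

Let $m\le n^2$ be a power of two. Let $\mathcal P_m$ be the set of partitions obtained from the regular grid of $m$ cells by repeatedly halving cells. A halving is allowed only if the halves have length at least $1/n$. We use the first subsample to select the partition $\hat\Pi\in\mathcal P_m$ which maximizes
$$\sum_{J\in\Pi}\left\{\left(\sqrt{n'_J}-\sqrt{\nu|J|}\right)^2-13\right\},\tag{2}$$
with ties broken by a fixed rule. Penalized dyadic partitions are familiar in estimation (Donoho (1997), Kolaczyk and Nowak (2004)), and one pass up the dyadic tree finds the maximizer.

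From the second subsample we compute
$$T(\Pi)=\sum_{J\in\Pi}\frac{n''_J(n''_J-1)}{\nu|J|}-(\nu-1).$$
Let $t(\Pi,a)$ be the null quantile of order $1-a$ of $T(\Pi)$ for a fixed $\Pi$. The test $\varphi_{m,a}$ rejects if $T(\hat\Pi)>t(\hat\Pi,a)$. Its level is at most $a$, since the subsamples are independent.

The next result makes no assumption on the shape of $f$. Put
$$H(J)=\left(\sqrt{P(J)}-\sqrt{|J|}\right)^2,\qquad H(\Pi)=\sum_{J\in\Pi}H(J),$$
and let $\#\Pi$ be the number of cells of $\Pi$.

**Theorem 3.** *Let $0<a<1$ and $x=\log(e/a)$. The test $\varphi_{m,a}$ has power at least $1-\beta$ against every density for which some $\Pi\in\mathcal P_m$ satisfies*
$$nH(\Pi)\ge C\left\{\sqrt{mx}+(1+m/n)x^2+(\#\Pi-m)\right\}.$$

Thus the $m$ cells of the grid cost only $\sqrt m$, and each halving costs a constant wherever it is made. The upper bound of Theorem 1 is attained with $m\asymp k^2$ if $k\le\sqrt n$. Otherwise it is attained with $m\asymp(nk)^{2/3}$, and then no selection takes place.

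### 4.2. An unknown number of modes

Let $\varphi^*$ reject if at least one of the tests $\varphi_{2^j,a_j}$ with $1\le 2^j\le n^2$ rejects, where
$$a_j=\frac{\alpha}{3\left(1+|j-\lfloor\log_2n\rfloor|\right)^2}.$$
Its level is at most $\sum_ja_j<\alpha$. Put $\ell(k)=\log\log\max\{e^e,k^2/n\}$, so that $\ell(k)=1$ for $k\le\sqrt n$.

**Theorem 4.** *Let $n\ge4$. For every $1\le k\le n^2/\log n$,*
$$\Lambda_{n,k}(\varphi^*)\le C\,\ell(k)^{1/3}\,\psi(n,k).$$
*Conversely, for every $1\le K\le n^2/\log n$ and every level $\alpha$ test $\varphi$,*
$$\max_{k\le K}\frac{\Lambda_{n,k}(\varphi)}{\psi(n,k)}\ge c\,\ell(K)^{1/3}.$$

Ignorance of $k$ therefore costs only a constant factor up to the transition. Beyond it, there is an unavoidable iterated logarithm of the kind found by Spokoiny (1996) for unknown smoothness.

### 4.3. An application to normal mixtures

Let $\mathcal G_k$ be the set of densities on the real line which are mixtures of at most $k$ normal laws. Weights, means and positive variances are arbitrary. For a density $p$ put
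$$h^2(p,\mathcal G_1)=\inf_{q\in\mathcal G_1}\int\left(\sqrt p-\sqrt q\right)^2 .$$

**Theorem 5.** *For $2\le k\le n^2$,*
$$\inf_\varphi\ \sup\left\{nh^2(p,\mathcal G_1):\ p\in\mathcal G_k,\ \mathbb E_p\varphi<1-\beta\right\}\asymp\psi(n,k),$$
*where the infimum is over the tests which have level $\alpha$ under every normal law. A single test attains this rate for all $2\le k\le\sqrt n$. The same statements hold for a specified normal null, with distances measured from that law.*

## 5. CONCLUSIONS

Theorem 1 gives the price, relative to the Neyman–Pearson test, of knowing only a bound on the number of modes of the likelihood ratio. The bumps used in its lower bound are as wide as a typical spacing when $k\asymp\sqrt n$. This is where the rate changes form, and it is also where the integrated EIP yields a rate optimal test.

All comparisons here concern worst cases and orders of magnitude. We have not determined exact constants or studied small samples. The penalty in (2) was chosen to keep the proof short, and any other choice preserves the level.

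## 6. TABLES

TABLE 1: Order of the separation $\Lambda_{n,k}$ for large $n$.

| Test | $k\le\sqrt n$ | $\sqrt n\le k\le n^{5/4}$ |
|---|---|---|
| Kolmogorov–Smirnov | at least $k\sqrt n$ | $n$ |
| Anderson–Darling | at least $(nk)^{2/3}$ | $n$ |
| EIP ($d_n$) and Greenwood ($M_n$) | $\sqrt n$ | $k^{2/3}n^{1/6}$ |
| Minimax | $k\log(en/k^2)$ | $(nk)^{1/3}$ |

The entries equal to $n$ follow from Theorem 2, because $\Lambda_{n,k}$ is nondecreasing in $k$ and at most $2n$.

## APPENDIX

We prove Theorem 3 first, since the upper bounds in Theorems 1, 4 and 5 rest on it. Because $h^2\le2$, those upper bounds are trivial when $n$ is bounded or $k\asymp n^2$.

### Proof of Theorem 3.

The first lemma says that the selected partition retains the Hellinger distance and does not have too many cells.

**Appendix Lemma 1.** *Fix a density $f$ and $\Pi\in\mathcal P_m$. With probability at least $1-\beta/2$,*
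$$\nu H(\Pi)\le4\nu H(\hat\Pi)+C(\#\Pi-m),\qquad\#\hat\Pi\le2\nu H(\hat\Pi)+Cm .$$

*Proof.* Let $r$ be a cell of the initial grid. For a partition $\pi$ of $r$ obtained by halvings, put
$$\hat H(\pi)=\sum_{J\in\pi}\left(\sqrt{n'_J/\nu}-\sqrt{|J|}\right)^2,\qquad d(\pi)=\sum_{J\in\pi}\left(\sqrt{n'_J/\nu}-\sqrt{P(J)}\right)^2 .$$
Let $V$ be the Kullback–Leibler divergence of the empirical distribution of $\nu$ observations on $l$ categories from the true distribution. Theorem I.3 of Agrawal (2020) states that $\mathbb Ee^{t\nu V}\le(1-t)^{-(l-1)}$ for $0\le t<1$. Apply it to the cells of $\pi$ and the complement of $r$. Since $d(\pi)\le V$, we get $\mathbb Ee^{\nu d(\pi)/2}\le2^{\#\pi}$.

At most $4^{l-1}$ such partitions have $l$ cells. Hence $\xi_r=\max_\pi\{\nu d(\pi)-6\#\pi\}_+$, the maximum being over the allowed partitions of $r$, satisfies
$$\mathbb E\xi_r\le2\,\mathbb E\left(e^{\xi_r/2}-1\right)\le2\sum_{l\ge1}4^{l-1}2^le^{-3l}<1 .$$

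The criterion (2) is additive, so the restriction $\hat\Pi_r$ of $\hat\Pi$ to $r$ maximizes $\nu\hat H(\pi)-13\#\pi$. By the triangle inequality, $H/2-d\le\hat H\le2H+2d$. Comparing $\hat\Pi_r$ with any allowed $\pi$ therefore gives
$$\#\hat\Pi_r+\tfrac12\nu H(\pi)\le2\nu H(\hat\Pi_r)+19\#\pi+3\xi_r.\tag{3}$$
Taking $\pi=\{r\}$ and summing over $r$, we obtain
$$\#\hat\Pi\le2\nu H(\hat\Pi)+19m+3\sum_r\xi_r .$$

Now let $s=\#\Pi-m$, and let $R$ be the set of grid cells which $\Pi$ subdivides. Then $\#R\le s$ and $\sum_{r\in R}\#\Pi_r\le2s$. For $r\in R$ use (3) with $\pi=\Pi_r$. For $r\notin R$ use $H(r)\le H(\hat\Pi_r)$, which follows from the Cauchy–Schwarz inequality. This gives
$$\nu H(\Pi)\le4\nu H(\hat\Pi)+76s+6\sum_{r\in R}\xi_r .$$
Markov's inequality, applied to the two sums of the $\xi_r$, completes the proof. ■

Let $N=\max\{m,2^{\lfloor\log_2n\rfloor}\}$, so that $1/N$ is the smallest possible length of a cell. Put $b=N/\nu$, and note that $1\le b\le C(1+m/n)$.

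**Appendix Lemma 2.** *Fix $\Pi\in\mathcal P_m$ and let $\Delta=\nu\sum_{J\in\Pi}(P(J)-|J|)^2/|J|$. Then $\Delta\ge\nu H(\Pi)$ and*
$$\mathbb ET(\Pi)\ge\Delta/2,\qquad\operatorname{Var}T(\Pi)\le C\left(\#\Pi+b\Delta+b^{1/2}\Delta^{3/2}\right),\qquad t(\Pi,a)\le C\left(\sqrt{x\,\#\Pi}+bx^2\right).$$

*Proof.* The first inequality holds cell by cell. We have $T(\Pi)=\nu^{-1}\sum_{i\ne j}\kappa(X_i,X_j)$, where the sum is over the second subsample and
$$\kappa(y,z)=\sum_{J\in\Pi}\frac{1_J(y)1_J(z)}{|J|}-1 .$$
Let $u_J=P(J)/|J|-1$, so that $\sum_J|J|u_J^2=\Delta/\nu$ and $\sum_Ju_J^2\le b\Delta$. The mean of $T(\Pi)$ is $(\nu-1)\Delta/\nu$. Hoeffding's variance formula gives
$$\operatorname{Var}T(\Pi)\le4\nu\sum_J|J|(1+u_J)u_J^2+2\sum_J(1+u_J)^2\le4\Delta\left(1+\sqrt{b\Delta}\right)+4\#\Pi+4b\Delta .$$

For the quantile we use Theorem 3.3 of Giné, Latała and Zinn (2000), with the decoupling inequality of de la Peña and Montgomery-Smith (1995). For a bounded, symmetric, degenerate kernel and $v\ge1$, they show that $\sum_{i\ne j}\kappa(X_i,X_j)$ exceeds
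$$C\left\{\nu\|\kappa\|_2\sqrt v+\nu\|\kappa\|_{\rm op}\,v+\sqrt\nu\,\sup_y\|\kappa(y,\cdot)\|_2\,v^{3/2}+\|\kappa\|_\infty v^2\right\}$$
with probability at most $Ce^{-v}$. Under the null hypothesis $\kappa$ is degenerate, and it is the kernel of an orthogonal projection of rank $\#\Pi-1$. The four norms are at most $\sqrt{\#\Pi}$, $1$, $\sqrt N$ and $N$. Take $v=x+C$. ■

*Proof of Theorem 3.* Condition on a first subsample for which Appendix Lemma 1 holds, and let $\Delta$ refer to $\hat\Pi$. If the constant in the theorem is large, then
$$\Delta\ge L\left(\sqrt{mx}+bx^2\right),$$
with $L\ge1$ as large as we wish. Also $\#\hat\Pi\le2\Delta+Cm$. By Appendix Lemma 2, the mean of $T(\hat\Pi)$ is at least $\Delta/2$, its variance is at most $C\Delta^2/\sqrt L$, and the critical value is at most $C\Delta/\sqrt L$. For large $L$, Chebyshev's inequality bounds the conditional probability of acceptance by $\beta/2$. ■

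### Proof of the upper bounds in Theorems 1 and 4.

The next lemma uses cells which shrink geometrically towards the turning points of $f$, in the spirit of Birgé (1987).

**Appendix Lemma 3.** *For every $f\in\mathcal M_k$ there is $\Pi\in\mathcal P_m$ with*
$$\#\Pi-m\le12k\log_2(N/m),\qquad h^2(f)\le6H(\Pi)+36k/N .$$

*Proof.* Let $S=\{s_0,\dots,s_{2k}\}$. Call a dyadic interval $J$ *near* if its distance from $S$ is at most $|J|$, and *far* otherwise. At most $4(2k+1)\le12k$ intervals of each length are near. Starting from the grid, keep halving the near cells which are longer than $1/N$. The resulting partition $\Pi$ satisfies the first inequality, and all its near cells have length $1/N$.

The lengths of adjacent cells differ by a factor of at most two. Indeed, suppose that $I$ is adjacent to $J$ and $|I|\le|J|/4$. Then $I$ is a half of a near interval which touches $J$ and has length at most $|J|/2$. So $J$ is near and longer than $1/N$, which is impossible.

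Let $J$ be a far cell. Since $0,1\in S$, it has two neighbours $I^-$ and $I^+$. A neighbour no longer than $J$ has no point of $S$ in its closure. The same holds for a longer neighbour, which must itself be far. So $f$ is monotone on $I^-\cup J\cup I^+$, and its values on $J$ lie between its averages on $I^-$ and $I^+$. Therefore
$$\int_J\left(\sqrt f-1\right)^2\le|J|\max_\pm\frac{H(I^\pm)}{|I^\pm|}\le2H(I^-)+2H(I^+).$$
The far cells thus contribute at most $4H(\Pi)$ to $h^2(f)$. There are at most $12k$ near cells, and each contributes at most $P(J)+|J|\le2H(J)+3/N$. ■

Both $\log_2(N/m)$ and $n/N$ are at most $2\log_2(1+n/m)$. By Theorem 3, the test $\varphi_{m,a}$ has power at least $1-\beta$ against $f\in\mathcal M_k$ whenever
$$nh^2(f)\ge C\left\{\sqrt{mx}+(1+m/n)x^2+k\log(1+n/m)\right\}.\tag{4}$$
In what follows, $m$ is always rounded down to a power of two.

For Theorem 1 take $a=\alpha$. Choose $m=k^2$ if $k\le\sqrt n$, and $m=(nk)^{2/3}$ otherwise. Since $m/n\le\sqrt m$, the right side of (4) is at most $C\psi(n,k)$.

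For Theorem 4 it suffices to find one $m=2^j$ for which $\varphi_{m,a_j}$ has the required power. If $k\le\sqrt n$, take $m=k^2$ and put $L=\log(en/k^2)$. Then $x\le C\log(eL)$, and the right side of (4) is at most $CkL$.

If $k>\sqrt n$, write $\ell=\ell(k)$ and take $m=(nk)^{2/3}\ell^{-1/3}$. Then $m\ge n/2$ and $x\le C\ell$. The first and third terms of (4) are at most $C(nk\ell)^{1/3}$. The second is at most $C(nk\ell)^{1/3}(k\ell^4/n^2)^{1/3}$, and the last factor is bounded because $k\le n^2/\log n$. ■

### Proof of the lower bounds in Theorems 1 and 4.

We use the second moment method (cf. Ingster and Suslina (2003)). If $f,f'$ are independent draws from a prior, the average power of a level $\alpha$ test under that prior is at most
$$\alpha+\left\{\mathbb E\left(\int ff'\right)^n-1\right\}^{1/2}.\tag{5}$$
Put $\Upsilon(z)=e^z-1-z$.

**Appendix Lemma 4.** *Let $g_1,\dots,g_k,g'_1,\dots,g'_{k'}$ be independent random densities on $[0,1]$. Suppose that $\sum_j\mathbb Eg'_j=k'$ almost everywhere, and that $\sum_i\int g_ig'_j\le B$ almost surely for each $j$. For $\eta,\eta'\in[0,1]$ let*
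$$f=1-\eta+\frac\eta k\sum_ig_i,\qquad f'=1-\eta'+\frac{\eta'}{k'}\sum_jg'_j .$$
*Then*
$$\mathbb E\left(\int ff'\right)^n\le\exp\left\{\frac{kk'}B\,\Upsilon\left(\frac{n\eta\eta'B}{kk'}\right)\right\}.$$

*Proof.* Put $Y_j=\sum_i\int g_ig'_j$ and $\theta=n\eta\eta'/(kk')$. Then
$$\left(\int ff'\right)^n=\left\{1+\frac\theta n\Big(\sum_jY_j-kk'\Big)\right\}^n\le\exp\left\{\theta\Big(\sum_jY_j-kk'\Big)\right\}.$$
Given the $g_i$, the $Y_j$ are independent, lie in $[0,B]$, and have means which add up to $kk'$. The claim follows from $e^{\theta Y_j}\le1+Y_j(e^{\theta B}-1)/B$. ■

Let $w>0$ satisfy $\eta=kw\le1/2$. Divide $[0,1]$ into $k$ equal blocks and regard each block as a circle. Independently in each block, choose a uniformly rotated arc of length $w$, and let $g_i$ be the uniform density on the $i$-th arc. Then $\sum_i\mathbb Eg_i=k$ and $\sum_ig_i\le1/w$, so the lemma applies with $B=1/w$.

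The density $f$ equals $2-\eta$ on the arcs and $1-\eta$ elsewhere. Two monotone pieces suffice in each block, so $f\in\mathcal M_k$. Moreover
$$h^2(f)\ge\eta\left(\sqrt{3/2}-1\right)^2\ge kw/20.\tag{6}$$

For Theorem 1, let $0<\epsilon\le1/2$ and
$$y=(n/k^2)^{1/3},\qquad w=\epsilon\log(1+y)/n.\tag{7}$$
Then $kw=\epsilon\psi(n,k)/n\le\epsilon$, because $k\le n^2$. We have $\Upsilon(\epsilon z)\le\epsilon^2\Upsilon(z)$ for $z\ge0$, and $\Upsilon(\log(1+y))\le y^2/2$. The exponent in Appendix Lemma 4 is therefore
$$k^2w\,\Upsilon(nw)\le y^{-3}\cdot\epsilon y\cdot\epsilon^2y^2/2=\epsilon^3/2.\tag{8}$$
For small $\epsilon$ the bound (5) is below $1-\beta$. Some $f$ in the prior is then detected with probability less than $1-\beta$, while $nh^2(f)\ge\epsilon\psi(n,k)/20$ by (6). This proves Theorem 1.

For Theorem 4 we may assume that $K^2/n$, and hence $n$, exceeds any given constant, since otherwise Theorem 1 suffices. Let $x=\ell(K)/2$. Let $k_0,\dots,k_{I-1}$ be the numbers $k_i=8^i\lceil\sqrt{xn}\rceil$ which do not exceed $K$, so that $I\ge c\log(K^2/n)$. Define $w_i$ by $n^2k_i^2w_i^3=x$. Then $nw_i\le1$ and $k_iw_i\le(x/\log n)^{1/3}\le1/2$.

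Mix the $I$ corresponding priors with equal weights. For $i\le j$, apply Appendix Lemma 4 to the $i$-th and $j$-th priors with $B=1/w_i$. Since $\Upsilon(z)\le z^2$ on $[0,1]$, the exponent is at most $k_ik_jw_i(nw_j)^2=x2^{i-j}$. By convexity, the mixed prior satisfies
$$\mathbb E\left(\int ff'\right)^n-1\le\frac1{I^2}\sum_{i,j}2^{-|i-j|}(e^x-1)\le\frac{3e^x}I\le\frac C{\sqrt{\log(K^2/n)}} .$$
So (5) is again below $1-\beta$. By (6), every member of the $i$-th prior has $nh^2(f)\ge(xnk_i)^{1/3}/20\ge x^{1/3}\psi(n,k_i)/20$. ■

### Proof of Theorem 5.

Let $\phi_{\mu,v}$ be the normal density with mean $\mu$ and variance $v$, and let $\phi=\phi_{0,1}$.

*Upper bound.* A nontrivial linear combination of $l$ normal densities with distinct variances has at most $2(l-1)$ zeros (Kalai, Moitra and Valiant (2010)). Let $p\in\mathcal G_k$ and $r=p/\phi$. Suppose that $r'$ has alternating signs at $4k$ points. Then so does $\phi(t)\{r(t+\epsilon)-r(t)\}$ for small $\epsilon>0$.

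This function is a linear combination of at most $2k$ normal densities. A small perturbation makes their variances distinct and preserves the $4k$ signs. The perturbed function has at least $4k-1$ zeros, a contradiction. Hence $r$ has fewer than $4k$ monotone pieces, and the transformed density belongs to $\mathcal M_{2k}$. Theorems 1 and 4 now give the upper bounds for any specified normal null.

For the composite null, fit a normal density $\hat q$ to half of the sample by its mean and variance. Use the other half to test $\hat q$ at a level $\alpha'$. The distance of $p$ from $\hat q$ is at least its distance from $\mathcal G_1$, so the power bound holds conditionally on $\hat q$.

If the true density $q$ is normal, the law of $\int q^2/\hat q$ does not depend on $q$. Near the true parameters this integral is a smooth function of the fitted ones, with minimum $1$ at the truth. So for large $n$ it is at most $1+C_1/n$ with probability at least $1-\alpha/2$. On that event the Cauchy–Schwarz inequality bounds the conditional probability of rejection by $(\alpha'e^{C_1})^{1/2}$. Choose $\alpha'$ to make this equal to $\alpha/2$.

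*Lower bound.* We construct mixtures of $k+1$ components which are far from every normal law but cannot be distinguished from $\phi$. This suffices for both null hypotheses, since $\psi(n,k+1)\asymp\psi(n,k)$. The random components must average exactly to $\phi$, and we obtain this from a stopped Brownian motion $W$.

Let $\delta=(1-\alpha-\beta)/4$, and choose $R$ with $\mathbb P(\sup_{t\le1}|W_t|\ge R)\le\delta$. Take $w$ as in (7), and put $\eta=kw$ and $\sigma=w/100$. Define
$$\tau=\min\left\{1-\sigma^2,\ \inf\{t:|W_t|=R\}\right\},\qquad z=(W_\tau,1-\tau).$$
By the strong Markov property, $\mathbb E\phi_z=\phi$.

The point $z=(\mu,v)$ lies on the polygonal path through $(-R,1)$, $(-R,\sigma^2)$, $(R,\sigma^2)$ and $(R,1)$. Its law has density at most $C$ with respect to length, because the exit time and $W_{1-\sigma^2}$ have bounded densities. Cut the path into $k$ consecutive arcs of probability $1/k$. Draw $z_1,\dots,z_k$ independently from the conditional laws on these arcs, and put
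$$p=(1-\eta)\phi+\frac\eta k\sum_i\phi_{z_i}.$$
After the probability integral transform this has the form required by Appendix Lemma 4, with $g_i=\phi_{z_i}/\phi$.

We now bound $B$. For $z=(\mu,v)$ and $z'=(\mu',v')$ on the path,
$$\phi_z\phi_{z'}=\phi_{0,v+v'}(\mu-\mu')\,\phi_{\bar\mu,u},$$
where $|\bar\mu|\le R$ and $u=vv'/(v+v')\le1/2$. Hence $\int\phi_z\phi_{z'}/\phi\le C\phi_{0,v+v'}(\mu-\mu')$. For fixed $z'$ this is at most $C\omega(z)$, where $\omega(z)=v^{-1/2}$ on the vertical sides and $\omega(z)=\phi_{0,\sigma^2+v'}(\mu-\mu')$ on the horizontal side.

We have $\mathbb E\omega(z)\le C$, and the total variation of $\omega$ along the path is at most $C/\sigma$. Each $\omega(z_i)$ is at most the conditional mean of $\omega$ on the $i$-th arc plus its oscillation there. Therefore
$$\sum_i\int\frac{\phi_{z_i}\phi_{z'}}\phi\le C(k+1/\sigma)\le C_2/w .$$
If $C_2\epsilon\le1$, the calculation in (8) bounds the exponent in Appendix Lemma 4 by $C_2\epsilon^3/2$. For small $\epsilon$, the average power of a level $\alpha$ test is thus at most $\alpha+\delta$.

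The expected number of $z_i$ on the vertical sides is at most $\delta k$. So with probability at least $1-2\delta$, at least $k/2$ components have variance $\sigma^2$. On this event let $S$ be the union of the intervals $[\mu_i-\sigma,\mu_i+\sigma]$ belonging to those components. It has length at most $\eta/50$, and $\int_Sp\ge\eta/3$.

Let $q$ be any normal density. If $\sup q\le10$, then $\int_Sq\le\eta/5$. If $\sup q>10$, the complement of some interval of length $0.16$ has mass at most $0.05$ under $q$ and at least $0.46$ under $p$. In both cases $\int(\sqrt p-\sqrt q)^2\ge\eta/60$, so $nh^2(p,\mathcal G_1)\ge\epsilon\psi(n,k)/60$.

If all these mixtures were detected with probability at least $1-\beta$, the average power would be at least $1-\beta-2\delta>\alpha+\delta$. This is a contradiction. ■

### Proof of Theorem 2.

Put $\rho=\max\{\sqrt n,k^{2/3}n^{1/6}\}$, and let $n$ be large.

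*Upper bound.* We have $d_n\ge2M_n$, and both critical values are bounded in $n$. It is enough to show that $\sqrt n\,(I_n(1)-1)$ is large with probability $1-\beta$ when $nh^2(f)/\rho$ is large.

For $0<x<y<1$ write $t=y-x$ and $p=F(y)-F(x)$. With $\tau=(\log n)/n$,
$$I_n(1)\ge Z:=(n+1)\iint_{t\le\tau}1\{\text{no observation in }(x,y)\}\,dx\,dy .$$
Define the remainder $b(p,t)\ge0$ by
$$(1-p)^n=(1-t)^n-n(1-t)^{n-1}(p-t)+b(p,t).\tag{9}$$
Let $\partial$ be the set of points within $1/(2n)$ of $0$ or $1$, and put
$$\Gamma=P(\partial)+(n+1)\iint_{t\le\tau}b(p,t)\,dx\,dy .$$
We bound the mean and variance of $Z$ in terms of $\Gamma$, and then bound $\Gamma$ from below.

The first term of (9) contributes at least $1-2/n$ to $\mathbb EZ$. For fixed $t\le1/2$,
$$\int_0^{1-t}(t-p)\,dx=\int_0^1\big(t-\min\{u,1-u\}\big)_+f(u)\,du-t^2 .$$
Multiply this by $n(n+1)(1-t)^{n-1}$ and integrate over $t\le\tau$. The term $-t^2$ contributes at least $-2/n$. The other term is nonnegative, and it contributes at least $cP(\partial)$ from $1/n\le t\le2/n$. Thus
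$$\mathbb EZ\ge1-4/n+c\Gamma.\tag{10}$$

The events that two disjoint intervals are empty have nonpositive covariance. For overlapping intervals, the covariance is at most the probability that the longer one is empty. The shorter intervals meeting a given interval of length $t$ have measure at most $3t^2/2$. Also, (9) gives $(1-p)^n\le b(p,t)+(1+nt)(1-t)^{n-1}$. Hence
$$\operatorname{Var}Z\le3(n+1)^2\iint_{t\le\tau}t^2(1-p)^n\,dx\,dy\le\frac Cn\left(1+\Gamma\log^2n\right).\tag{11}$$

Let $\zeta(z)=\min\{|z|,z^2\}$ and $G(x)=F(x)-x$. The function $b(\cdot,t)$ is convex, with second derivative at least $cn^2$ on $[0,2/n]$. Therefore $b(p,t)\ge c\,\zeta(n[G(y)-G(x)])$ for $t\le1/n$.

Let $w\le1/(2n)$ and $0\le x\le1-w$. The points $y\in[0,1]$ within $1/n$ of both $x$ and $x+w$ have measure at least $1/n$. Split $G(x+w)-G(x)$ at such a point $y$, use $\zeta(z+z')\le4\zeta(z)+4\zeta(z')$, and integrate over $y$ and $x$. This gives
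$$\int_0^{1-w}\zeta\big(n[G(x+w)-G(x)]\big)\,dx\le C\Gamma .$$
Let $\bar f(x)$ be the average of $f$ on $(x,x+w)$. The integrand equals $\zeta(nw[\bar f-1])$, which is at least $(nw)^2(\bar f^{1/2}-1)^2$. So
$$E:=\int_0^{1-w}\left(\bar f^{1/2}-1\right)^2\le\frac{C\Gamma}{(nw)^2}.$$

Let $V$ be the set of points within $w$ of $\{s_0,\dots,s_{2k}\}$. For $u\notin V$, the value $f(u)$ lies between $\bar f(u-w)$ and $\bar f(u)$. The complement of $V$ thus contributes at most $2E$ to $h^2(f)$. The set $V$ contributes at most $P(V)+Ckw$. If $V'$ is the set of points of $[0,1-w]$ within $2w$ of some $s_i$, then
$$P(V)\le P(\partial)+\int_{V'}\bar f\le\Gamma+2E+Ckw .$$
Altogether, $h^2(f)\le C\{\Gamma/(nw)^2+kw\}$. The choice $nw=\frac12\min\{1,(\sqrt n/k)^{1/3}\}$ yields
$$nh^2(f)\le C\rho\left(\sqrt n\,\Gamma+1\right).$$
If $nh^2(f)/\rho$ is large, so is $\sqrt n\,\Gamma$. By (10), (11) and Chebyshev's inequality, $Z-1\ge c\Gamma$ with probability at least $1-\beta$, as required.

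*Lower bounds.* Suppose $kw\le1/2$, and let $B_1,\dots,B_k$ be consecutive intervals of length $w$ in $[1/4,3/4]$. Let $r_j$ equal $1/2$ on the left half of $B_j$, $-1/2$ on its right half and $0$ elsewhere. For signs $\varepsilon_j=\pm1$ put
$$q=1+\sum_j\varepsilon_jr_j,\qquad Q(u)=\int_0^uq,\qquad X_i=Q(U_i),$$
where the $U_i$ are independent and uniform.

The density $f$ of $X_i$ is a step function with at most $2k+2$ steps, so $f\in\mathcal M_k$. Moreover $h^2(f)=\int(\sqrt q-1)^2\ge kw/15$. Both $Q$ and $F=Q^{-1}$ differ from the identity by at most $w/4$, and only on $\bigcup_jB_j$.

Each of $d_n$, $M_n$, $D_n$ and $\sqrt{A_n}$ has a continuous limit law under the null hypothesis. Suppose that replacing the $U_i$ by the $X_i$ changes one of them by at most $C\epsilon$ in mean absolute value. Then, by Markov's inequality, its power is below $1-\beta$ for small $\epsilon$ and large $n$. It remains to choose $w$ in each case.

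The statistic $D_n$ changes by at most $\sqrt n\,w$. For $k\le\sqrt n$ take $w=\epsilon/\sqrt n$, which gives $nh^2(f)\ge ck\sqrt n$.

The statistic $\sqrt{A_n}$ is a weighted $L^2$ norm, with weight bounded on $[1/4,3/4]$. The two empirical distribution functions differ only on $\bigcup_jB_j$, where their mean squared difference is at most $w/n+w^2$. So the mean squared change in $\sqrt{A_n}$ is at most $C(kw^2+nkw^3)$. For $k\le\sqrt n$ take $w=\epsilon(nk)^{-1/3}$, which gives $nh^2(f)\ge c(nk)^{2/3}$.

Finally consider $d_n$ and $M_n$. With $S_i=\frac{n+1}2\sum_{l\le i}D_{n,l}^2$,
$$\sup_t|I_n(t)-\mathbb F_n(t)|=\max_{0\le i\le n}\max\left\{|S_i-i/n|,\ |S_{i+1}-i/n|\right\}.$$
Let $D_{n,l}$ now be the spacings of the $U_i$, and $D_{n,l}+\delta_l$ those of the $X_i$. Let $D(u)$ be the length of the uniform spacing containing $u$. The sum $\sum_{l\le i}D_{n,l}\delta_l$ is the integral of $D(u)(q(u)-1)$ up to the $i$-th uniform order statistic. So both statistics change by at most
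$$(n+1)^{3/2}\left\{2\sup_t\left|\int_0^tD(u)(q(u)-1)\,du\right|+\sum_l\delta_l^2\right\}.\tag{12}$$

With a single interval $B_1$, the expression in braces is at most $2\int_{B_1}D(u)\,du$. Since $\mathbb ED(u)\le2/(n+1)$, the mean of (12) is at most $C\sqrt n\,w$. Taking $w=\epsilon/\sqrt n$ proves the lower bound $c\sqrt n$ for $\mathcal M_1$, and hence for every $\mathcal M_k$.

For $\sqrt n\le k\le n^{5/4}$, choose the signs independently and uniformly at random. Put $a_j=\int D(u)r_j(u)\,du$. This vanishes unless $B_j$ contains some $U_i$, and in that case every spacing which meets $B_j$ has an endpoint in it. Hence $\sum_ja_j^2\le w^2\sum_lD_{n,l}^2$, and the right side has mean at most $2w^2/n$.

The integral in (12) is a partial sum of the $\varepsilon_ja_j$ plus a term bounded by $w\max_lD_{n,l}$. By Doob's inequality for the signs, its supremum has mean at most $Cw/\sqrt n$. Also $\sum_l\delta_l^2\le4\sum_i(Q(U_i)-U_i)^2$, which has mean at most $nkw^3$. For some fixed choice of signs, the mean of (12) is therefore at most
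$$C\left(nw+n^{5/2}kw^3\right).$$
Take $w=\epsilon n^{-5/6}k^{-1/3}$. Then this bound is at most $C\epsilon$, we have $kw\le\epsilon$, and $nh^2(f)\ge ck^{2/3}n^{1/6}$. ■
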